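# Minimax Limits for Smoothing Empirical Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Brabanter et al. (2013) estimate the $q$th derivative of a regression function by replacing the data with empirical derivatives and smoothing the new data set. We determine what any second stage can achieve at an interior point, over a Hölder ball of order $s>q$. The design is equispaced, the errors are i.i.d., the spans are deterministic with maximum $k\le n^{1-\eta}$, and boundary values are dropped.

With their weights, and errors of finite variance and Fisher information, the minimax rate is $\max\{k/n,\,n^{-1/(2s+1)}\}^{s-q}$. For a known, otherwise regular error density that jumps at an end of its support, such as the uniform, it is
$$\max\{k/n,\ (k/n^2)^{1/(2s+1)},\ n^{-1/(s+1)}\}^{s-q}$$
up to logarithms. For such errors, every span in their consistency range loses a power of $n$ against the original data.

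The weights cause the loss. All first level weights of span $k_1$ whose variance is at most $4/3-\epsilon$ times the minimum leave an error of order at least $(k_1/n)^{s-q}$. Explicit positive weights with asymptotic variance ratio arbitrarily close to $4/3$ retain the rates of the original data in both error classes, up to logarithms in the second.

**Keywords:** empirical derivative, minimax lower bound, non-regular errors, minimum variance weights

## 1. Introduction

We first review earlier work and state our aims. The model and notation follow.

### 1.1 Previous Results And Objectives

Empirical derivatives are weighted sums of symmetric difference quotients (Charnigo et al., 2011; De Brabanter et al., 2013). The second of these papers chooses the first level weights to minimize the variance, derives $L_1$ and $L_2$ rates, and treats the output as a new data set to be smoothed. Wang and Lin (2015) and Dai et al. (2016) reduced the bias of difference based estimators, and Wang et al. (2019) made them robust. Liu and De Brabanter (2020) analyzed local polynomial smoothing of difference quotients in random design. These works study particular estimators. We know of no result that says how much of the information in the sample survives the first stage.

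For the original data the benchmarks are known. With regular errors the optimal rate is $n^{-(s-q)/(2s+1)}$ (Stone, 1980). When the error density jumps at an end of its support, $2s+1$ is replaced by $s+1$; see Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak et al. (2014). Uniform errors, the usual model for rounding in a sensor, are of this kind.

We show that the first stage loses information in two ways. It erases certain sinusoids, and it blurs the edge of the error distribution. Zeros of a filter are a familiar obstacle in deconvolution (Johnstone and Raimondo, 2004), but there the noise is added after filtering. The blurring resembles the extra noise found in high-dimensional M-estimation with Gaussian covariates (El Karoui et al., 2013; Donoho and Montanari, 2016). We need a finite sample bound that covers all estimators, a deterministic design and a vanishing proportion of lost dimensions.

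Section 2 describes the two losses, and Section 3 gives the minimax rates and the estimators. Section 4 finds the price, in variance, of weights that avoid the losses. Section 5 concludes. Proofs are in the appendices.

### 1.2 Empirical Derivatives

Let $Y_i=m(x_i)+e_i$ with $x_i=i/n$, $i=1,\dots,n$, and i.i.d. errors. Fix an integer $q\ge1$ and $s>q$, and put $\ell=\lceil s\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|m^{(\ell)}(x)-m^{(\ell)}(y)|\le L|x-y|^{s-\ell}$.

Starting from $Y^{(0)}=Y$, define
$$Y_i^{(l)}=\sum_{j=1}^{k_l}w_{j,l}\,\frac{Y^{(l-1)}_{i+j}-Y^{(l-1)}_{i-j}}{x_{i+j}-x_{i-j}},\qquad \sum_j w_{j,l}=1,\qquad l=1,\dots,q.$$
The weights of De Brabanter et al. (2013), used until Section 4, are
$$w_{j,1}\propto j^2,\qquad w_{j,l}\propto j\quad(l\ge2).\tag{1}$$
Following their convention, we keep only the indices at which no window is truncated. With $\bar k=\sum_lk_l$, the new data set is
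$$Z=DY=(Y_i^{(q)})_{\bar k<i\le n-\bar k}.$$

Fix $\eta\in(0,1/2)$. Throughout, the spans are deterministic, $k=\max_lk_l\le n^{1-\eta}$ and $x_0\in[\eta,1-\eta]$. We study
$$R_n=\inf_{\hat T}\sup_{m\in\mathcal H}\big(\mathbf E|\hat T(Z)-m^{(q)}(x_0)|^2\big)^{1/2}.$$
The infimum covers every smoother of $Z$ with any tuning based on $Z$. All our lower bounds also hold for the mean absolute deviation. Risk bounds are stated for large $n$. The positive constants $c,C$ may depend on $q,s,L,\eta$ and the error law, but not on $n$ or the spans.

A filter $a$ acts by $(a*u)_i=\sum_ta_tu_{i-t}$ and has symbol $\hat a(\omega)=\sum_ta_t\exp(-\mathrm it\omega)$. Level $l$ has symbol $\mathrm in\sum_j(w_{j,l}/j)\sin j\omega$. Frequencies are taken modulo $2\pi$, and $|\omega|$ is the distance to $0$.

## 2. Information Lost By Empirical Derivatives

In this section we identify the null space of $D$ and then bound the information that remains.

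### 2.1 Blind Frequencies

Call a set $\Omega$ of nonzero frequencies *spaced* if $\Omega=-\Omega$ and the points of $\Omega\cup\{0\}$ are at mutual distance at least $2/k$.

**Lemma 1** *For the weights (1) there are spaced sets $\Omega_1,\dots,\Omega_{2q-1}$, each with at most $2k$ points, such that the symbol of $D$ is a nonzero multiple of*
$$z^{-\bar k}(z-1)^q\prod_{\nu=1}^{2q-1}\prod_{\omega'\in\Omega_\nu}\big(z-\exp(\mathrm i\omega')\big),\qquad z=\exp(\mathrm i\omega).$$
*One of these sets has at least $k$ points and contains a frequency in $[2/k,2\pi/k]$.*

Proof: see Appendix A. ■

Thus $Z$ determines $Y$ only up to an unknown sum of polynomially modulated sinusoids, with at least $k$ frequencies spread around the circle.

### 2.2 An Information Inequality

A density with a jump has infinite Fisher information. The next result says that once a fraction $1/\Lambda$ of the dimensions is removed, evenly over the coordinates, the information per observation is effectively at most of order $\Lambda\log n$.

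**Proposition 2** *Let $e_1,\dots,e_n$, $n\ge2$, be i.i.d. with a density of total variation $V<\infty$. Let $\Gamma$ be a positive semidefinite $n\times n$ matrix with unit diagonal and operator norm at most $\Lambda$. Let $D$ be any linear map with $D\Gamma=0$. Then, for every $\mu\in\mathbb R^n$, the total variation distance between the laws of $D(\mu+e)$ and $De$ is at most*
$$C(\Lambda\log n)^{1/2}\|\mu\|_2+1/n,$$
*where $C$ depends only on $V$.*

Proof: see Appendix B. ■

The proposition applies, for instance, to the residuals of any linear model with $p$ covariates and equal leverages, with $\Lambda=n/p$. For empirical derivatives we can take $\Lambda=5n/k$.

The proof adds to $\mu$ an element of the null space that nearly cancels $\mu$ at the observations whose errors lie close to an edge. The correction is built in rounds, in the manner of the golfing scheme of Gross (2011). We also use the representation of a density of bounded variation as a mixture of uniforms, as did Bobkov et al. (2014) in bounding the Fisher information of convolutions.

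## 3. Minimax Rates From The New Data Set

We consider two classes of centered errors with density $f$.

* **(A)** The variance and the Fisher information for location are finite.
* **(B)** The density has bounded variation, and $\mathbf E\exp(c|e_1|)<\infty$ for some $c>0$. For some $a$ and some $a'>0$, it vanishes on $(-\infty,a)$, is Lipschitz on $(a,a+a')$, and satisfies $f(a+)>0$.

Class (B) contains the centered uniform, exponential and truncated normal laws. A jump at the right end is handled by changing signs.

### 3.1 The Rates

**Theorem 3** *Use the weights (1). For every error law, $R_n\ge c(k/n)^{s-q}$. Under (A),*
$$R_n\asymp\max\{k/n,\ n^{-1/(2s+1)}\}^{s-q}.$$

**Theorem 4** *Use the weights (1), assume (B), and put*
$$b_n=\max\Big\{\frac kn,\ \Big(\frac k{n^2}\Big)^{1/(2s+1)},\ n^{-1/(s+1)}\Big\}.$$
*Then*
$$c\,\big\{b_n(\log n)^{-1/(2s+1)}\big\}^{s-q}\le R_n\le C\,(b_n\log n)^{s-q}.$$
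*The lower bound holds for every error density of bounded variation.*

Proof: see Appendix C for the lower bounds and Appendix D for the upper bounds. ■

For $k\asymp n^\lambda$, Theorem 4 has three regimes.

1. If $\lambda\le1/(s+1)$, the rate of the original data is retained, up to logarithms.
2. If $1/(s+1)<\lambda<1-1/(2s)$, the blurred edge determines the rate.
3. If $\lambda\ge1-1/(2s)$, a single invisible sinusoid determines it.

De Brabanter et al. (2013) prove consistency of $Y_i^{(q)}$ for $\lambda>2q/(2q+1)$, which lies beyond the first regime. For $s=q+1$ they suggest $\lambda=(2q+2)/(2q+3)$ and obtain a root mean squared error $O(n^{-1/(2q+3)})$. Substituting these values gives the following.

**Corollary 5** *Use the weights (1) with $k\asymp n^\lambda$.*

*(i) Under (B), for every $\lambda\in(2q/(2q+1),1)$, $R_n$ exceeds the minimax risk based on $Y$ by a positive power of $n$.*

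*(ii) If $s=q+1$ and $\lambda=(2q+2)/(2q+3)$, then $R_n\ge cn^{-1/(2q+3)}$ for every error law. Hence no smoothing improves on the rate of the unsmoothed empirical derivative.*

On the other hand, under (A) that same $\lambda$ permits the optimal rate for every $s\ge q+1$. Table 1 illustrates the results.

| $s$ | (A): $Y$, or $Z$ with $\lambda\le4/5$ | (B): $Y$ | (B): $Z$, $\lambda=2/3$ | (B): $Z$, $\lambda=4/5$ |
|---|---|---|---|---|
| 2 | 1/5 | 1/3 | 4/15 | 1/5 |
| 3 | 2/7 | 1/2 | 8/21 | 12/35 |
| 4 | 1/3 | 3/5 | 4/9 | 2/5 |

Table 1: The exponent $\rho$ in the minimax risk $n^{-\rho+o(1)}$ for the first derivative.

### 3.2 The Estimators

Each element of $\ker D$ extends uniquely to a two-sided sequence annihilated by the same filter. Let $U$ be the space of these sequences. A statistic is a function of $Z$ exactly when it is unchanged by adding elements of $U$ to $Y$.

Extend $m\in\mathcal H$ to $\mathbb R$, with support in $[-1,2]$ and Hölder norm at most $CL$, and write $\mathbf m=(m(i/n))_{i\in\mathbb Z}$. The next lemma supplies a filter that reproduces the blind frequencies and almost ignores $m$. Filters that reproduce shift-invariant spaces are a tool of Juditsky and Nemirovski (2009).

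**Lemma 6** *Use the weights (1). There is a constant $C_0$ such that, for every integer $M$ with $C_0k\le M\le n$, some real filter $\phi$ supported in $\{1,\dots,(2q-1)M\}$ has these properties:*

*(a) $u-\phi*u$ is a polynomial sequence of degree less than $q$, for every $u\in U$;*

*(b) $\|\hat\phi\|_\infty\le C$ and $\|\phi\|_\infty+\|\phi\|_2^2\le Ck/M$;*

*(c) $\|\phi*\mathbf m\|_\infty\le C(k/M)^s$ for every $m\in\mathcal H$.*

Proof: see Appendix D. ■

Let $i_0=\lfloor nx_0\rfloor$. Fit a polynomial of degree $\ell$ by least squares to $y-\phi*y$ at the $\lceil nb\rceil$ consecutive indices ending at $i_0$. Let $T_b(y)$ be its $q$th derivative at $x_0$. Under (A), $T_b(Y)$ attains the minimax rate for suitable $b$ and $M$.

Under (B), we first pass through the sample from left to right. Each observation is predicted from the earlier ones and replaced by a pseudo-observation of smaller variance. Smaller variances give better predictions, which reduce the variance further, until it reaches $k/n+n^{-s/(s+1)}$ up to logarithms. We then apply $T_b$. The details are in Appendix D. The estimators use $s$ and, under (B), also $L$ and $f$.

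## 4. Weights That Retain The Information

For real weights $w_1,\dots,w_k$ with sum one, let
$$\varrho(w)=\frac{k(k+1)(2k+1)}6\sum_{j=1}^k\frac{w_j^2}{j^2}.$$
This is the variance of $Y_i^{(1)}$ divided by its minimum over all weights of span $k$. For $\theta\in(0,1]$ define $w^\theta$ by
$$w_j^\theta\propto j\,c_j,\qquad c_j=1-\tfrac12\mathbf 1\{j=k\}+\theta\,\frac{k-j+1/2}{k}.\tag{2}$$

**Theorem 7** *In this theorem the constants may also depend on $\epsilon$ and $\theta$.*

*(i) Let $\epsilon\in(0,1/3]$. If the first level weights satisfy $\varrho(w)\le4/3-\epsilon$, then $R_n\ge c(k_1/n)^{s-q}$, for every error law and all weights at the other levels.*

*(ii) Use span $k$ and the weights (2) at every level. Then*
$$\varrho(w^\theta)\le\tfrac43(1+\theta)^2(1+1/k)^2.$$
*For every $k\le n^{1-\eta}$, the risk $R_n$ obeys the bounds of Theorem 3 under (A), and of Theorem 4 under (B), with $k$ replaced by $1$. Moreover, $Y_i^{(q)}$ has variance $O(n^{2q}k^{-2q-1})$ and, for $s=q+1$, bias $O(k/n)$.*

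Proof: see Appendix E. ■

The bias and variance orders in (ii) are those obtained for the weights (1) by De Brabanter et al. (2013). If $\eta<1/(2s+1)$, then $4/3$ is the exact asymptotic variance price of retaining the rate of the original data for all spans up to $n^{1-\eta}$.

## 5. Conclusion

We found the minimax rate available from empirical derivatives, exactly for regular errors and up to logarithms for errors with a sharp edge. Minimum variance weights discard information that no later smoothing can recover. The loss can be avoided by accepting slightly more than one third more variance at the first level, and weights below that threshold always erase a sinusoid of period comparable to the window.

Our results assume equispaced design and deterministic spans. They do not cover a data set that retains boundary-corrected values, which has a smaller null space. We have not determined the exact power of the logarithm in Theorem 4.

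## Appendix A. Proof Of Lemma 1

Put $N=2k_1+1$. The first level symbol is proportional to
$$\sum_{j\le k_1}j\sin j\omega=-\frac12\,\frac{d}{d\omega}\,\frac{\sin(N\omega/2)}{\sin(\omega/2)}.$$
Let $\vartheta(\omega)$ be the argument of $\cos(\omega/2)+\mathrm iN\sin(\omega/2)$. It increases from $0$ to $\pi$ on $[0,2\pi]$. On $(0,2\pi)$ the symbol vanishes exactly when $\Theta(\omega)=N\omega/2-\vartheta(\omega)$ is a multiple of $\pi$.

We have $\Theta(0)=0$, $\Theta(2\pi)=2k_1\pi$ and $\Theta'\le N/2$. The first passages of $\Theta$ through $\pi,2\pi,\dots,(2k_1-1)\pi$ therefore give $2k_1-1$ zeros. They are at distance at least $2\pi/N\ge2/k$ from each other and from $0$. Together with $0$, they exhaust the $2k_1$ roots of the symbol as a Laurent polynomial, so they form a symmetric set. The smallest is at most $4\pi/N\le2\pi/k_1$, since $\Theta(4\pi/N)\ge\pi$.

At a level $l\ge2$ the symbol is proportional to
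$$\sum_{j\le k_l}(z^j-z^{-j})=z^{-k_l}\,\frac{(z^{k_l}-1)(z^{k_l+1}-1)}{z-1}.$$
This contributes one factor $z-1$ and two spaced sets, given by the nontrivial roots of unity of orders $k_l$ and $k_l+1$. A level of span $k$ supplies the set in the last assertion.

## Appendix B. Proof Of Proposition 2

Write $\gamma_i$ for the $i$th column of $\Gamma$. The assumptions give $\Lambda\ge1$, $\|\gamma_i\|_\infty\le1$ and $\|\gamma_i\|_2^2\le\Lambda$.

*Step 1: decomposition of the density.* Take the version $f(x)=\min\{f(x-),f(x+)\}$. The open set $\{f>t\}$ has $N(t)$ components, where $\int_0^\infty2N(t)\,dt=V$. Let $d_t(x)$ be the distance from $x$ to its complement.

Choose Lipschitz functions $\chi_j$ on $[0,\infty)$, $j\ge0$, such that:

* $\sum_j\chi_j^2=1$ on $(0,\infty)$ and $|\chi_j'|\le C2^j$;
* $\chi_0=0$ on $[0,1/2]$ and $\chi_0=1$ on $[1,\infty)$;
* $\chi_j$ is supported in $[2^{-j-1},2^{1-j}]$ for $j\ge1$.

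Put $f_j(x)=\int_0^\infty\chi_j(d_t(x))^2dt$ and $p_j=\int f_j$. Then $f=\sum_jf_j$. The set $\{0<d_t\le2^{1-j}\}$ has measure at most $4N(t)2^{-j}$, so $p_j\le2V2^{-j}$ for $j\ge1$. By the triangle inequality in $L^2(dt)$,
$$\int\Big(\sqrt{f_j(x-u)}-\sqrt{f_j(x)}\Big)^2dx\le u^2\int_0^\infty\|(\chi_j\circ d_t)'\|_2^2\,dt\le C2^ju^2.\tag{3}$$

Let $j_0\ge0$ be the smallest integer with $2^{j_0}\ge4V\Lambda$, so that $2^{j_0}\le C\Lambda$. Merge $f_0,\dots,f_{j_0}$ into a single component with index $j_0$. Its mass $p_{j_0}$ is at least $1/2$. It satisfies (3), by subadditivity of the squared Hellinger distance.

For $j>j_0$ put $\pi_j=p_j/(p_{j_0}+\dots+p_j)$ and $\alpha_j=2^{j_0-j}$. Then $\pi_j\le2p_j$ and $\pi_j\Lambda\le\alpha_j$. Let the $\delta_{ij}$ be independent Bernoulli$(\pi_j)$ variables. Give observation $i$ the label $\max\{j:\delta_{ij}=1\}$, or $j_0$ if there is no such $j$. The label equals $j$ with probability $p_j$. We may therefore generate $e_i$ by drawing from $f_j/p_j$ when its label is $j$.

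Put $J=j_0+\lceil2\log_2n\rceil$. The probability that some label exceeds $J$ is at most $1/n$.

*Step 2: a corrected shift.* Let $P_j=\operatorname{diag}(\delta_{1j},\dots,\delta_{nj})$ and $A_j=I-\Gamma P_j$, and set
$$x=A_JA_{J-1}\cdots A_{j_0+1}\mu.$$
Since $D\Gamma=0$, we have $Dx=D\mu$. For a fixed vector $u$, separating mean and variance gives
$$\mathbf E\|\Gamma P_ju\|_2^2\le(\pi_j^2\Lambda^2+\pi_j\Lambda)\|u\|_2^2\le2\alpha_j\|u\|_2^2,\tag{4}$$
$$\mathbf E\langle\gamma_i,P_ju\rangle^2\le(\pi_j^2\Lambda+\pi_j)\|u\|_2^2\le2\alpha_j\|u\|_2^2/\Lambda.\tag{5}$$
The $A_j$ are independent and $\sum_j\sqrt{\alpha_j}\le C$. By (4), every product of consecutive $A_j$ therefore multiplies the expected squared norm of an independent vector by at most $C$. In particular, $\mathbf E\|x\|_2^2\le C\|\mu\|_2^2$.

Fix $j\in(j_0,J]$. Write $x=QA_jy$, where $y=A_{j-1}\cdots A_{j_0+1}\mu$ and $Q=A_J\cdots A_{j+1}$. The objects $y$, $P_j$ and $Q$ are independent. Telescoping gives
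$$x-y=-\sum_{r=j}^J\Gamma P_rA_{r-1}\cdots A_jy,\qquad (Q\gamma_i)_i-1=-\sum_{r=j+1}^J\langle\gamma_i,P_rA_{r-1}\cdots A_{j+1}\gamma_i\rangle.$$
By (4), (5) and Minkowski's inequality,
$$\mathbf E\|x-y\|_2^2\le C\alpha_j\|\mu\|_2^2,\qquad\mathbf E\{(Q\gamma_i)_i-1\}^2\le C\alpha_j.$$

Setting $\delta_{ij}$ equal to $1$ changes $x$ into $x-(1-\delta_{ij})y_iQ\gamma_i$. The $i$th coordinate of this vector is
$$x_i^+=(x_i-y_i)+\delta_{ij}y_i-(1-\delta_{ij})\,y_i\{(Q\gamma_i)_i-1\}.$$
Because $\mathbf E\,\delta_{ij}x_i^2=\pi_j\mathbf E(x_i^+)^2$, summing over $i$ yields
$$\mathbf E\|P_jx\|_2^2\le C\pi_j\alpha_j\|\mu\|_2^2.\tag{6}$$

*Step 3: conclusion.* Condition on all the $\delta_{ij}$, and suppose that no label exceeds $J$. Then $x$ is fixed and the errors are independent. By (3), the squared Hellinger distance between the conditional laws of $e+x$ and $e$ is at most
$$C2^{j_0}\|x\|_2^2+C\sum_{j_0<j\le J,\ p_j>0}\frac{2^j}{p_j}\|P_jx\|_2^2.$$
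By (6) and $\pi_j\le2p_j$, the expectation of this expression is at most
$$C2^{j_0}(1+J-j_0)\|\mu\|_2^2\le C\Lambda(\log n)\|\mu\|_2^2.$$
Now $D(\mu+e)=D(x+e)$. Total variation is at most the Hellinger distance, and it does not increase under $D$ or under mixing over the $\delta_{ij}$. Jensen's inequality completes the proof.

## Appendix C. Lower Bounds In Theorems 3 And 4

Suppose that $m\in\mathcal H$ and the zero function give laws of $Z$ at total variation distance at most $1/2$. Then every estimator has mean absolute deviation at least $|m^{(q)}(x_0)|/4$ at one of the two functions.

*An invisible sinusoid.* Let $\omega\ge1/n$ be a zero of the symbol of $D$, and put
$$m(x)=\tfrac L2(n\omega)^{-s}\cos\{n\omega(x-x_0)-q\pi/2\}.\tag{7}$$
Then $m\in\mathcal H$, $D\mathbf m=0$ and $m^{(q)}(x_0)=\frac L2(n\omega)^{q-s}$. Lemma 1 provides such an $\omega\le2\pi/k$. Hence $R_n\ge c(k/n)^{s-q}$ for every error law.

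*Bumps.* Let $\varphi$ be smooth and compactly supported with $\varphi^{(q)}(0)=1$. For $1/n\le b\le1$ and a small constant $c_1$, the function $m(x)=c_1b^s\varphi((x-x_0)/b)$ belongs to $\mathcal H$, and $m^{(q)}(x_0)=c_1b^{s-q}$. Its vector $\mu$ of values satisfies
$$\|\mu\|_2^2\le Cc_1^2nb^{2s+1},\qquad\|\mu\|_1\le Cc_1nb^{s+1}.$$

Under (A), the Hellinger distance between the two laws of $Y$ is at most $C\|\mu\|_2$, so we may take $b=n^{-1/(2s+1)}$. For a density of bounded variation, the total variation distance between them is at most $V\|\mu\|_1/2$, so we may take $b=n^{-1/(s+1)}$. These two bounds hold for all estimators based on $Y$.

For the remaining term, take a set $\Omega$ from Lemma 1 with $p\ge k$ points, and define
$$\Gamma_{il}=\frac1p\sum_{\omega\in\Omega}\exp\{\mathrm i(i-l)\omega\}.$$
This matrix is real and positive semidefinite, has unit diagonal, and satisfies $D\Gamma=0$.

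The large sieve (Montgomery and Vaughan, 1973) states that, for frequencies at mutual distance at least $2\pi\delta$,
$$\sum_\omega\Big|\sum_{i=1}^nu_i\exp(\mathrm ii\omega)\Big|^2\le(n+1/\delta)\|u\|_2^2.$$
Hence $\|\Gamma\|\le(n+\pi k)/p\le5n/k$. By Proposition 2, the total variation distance between the two laws of $Z$ is at most
$$Cc_1\big(n^2b^{2s+1}k^{-1}\log n\big)^{1/2}+1/n.$$
We may therefore take $b=\{k/(n^2\log n)\}^{1/(2s+1)}$. The largest of these bounds gives the claims.

## Appendix D. Upper Bounds In Theorems 3 And 4

### D.1 Proof Of Lemma 6

Put $r=\ell+2$, so that $r>s>1$. Let $\chi$ be the $r$-fold convolution of the uniform distribution on $\{1,\dots,\lfloor M/r\rfloor\}$. Then $\hat\chi(0)=1$ and $|\hat\chi(\omega)|\le C(1+M|\omega|)^{-r}$.

The matrix $(\hat\chi(\omega-\omega'))_{\omega,\omega'\in\Omega_\nu}$ has unit diagonal. By spacing, its absolute off-diagonal row sums are at most $C(k/M)^r$, which is at most $1/2$ when $C_0$ is large. So there are unique coefficients, with $|c_{\omega'}|\le2$, for which
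$$\hat\phi_\nu(\omega)=\sum_{\omega'\in\Omega_\nu}c_{\omega'}\hat\chi(\omega-\omega')$$
equals $1$ on $\Omega_\nu$. The filter $\phi_\nu$ is supported in $\{1,\dots,M\}$, and it is real by symmetry and uniqueness.

Define $\phi$ by $1-\hat\phi=\prod_\nu(1-\hat\phi_\nu)$. By Lemma 1, the symbol of $D$ divides $(z-1)^q(1-\hat\phi)$, which proves (a).

Spacing also shows that each $\hat\phi_\nu$ is bounded. Thus
$$|\hat\phi(\omega)|\le C\sum_\nu\sum_{\omega'\in\Omega_\nu}(1+M|\omega-\omega'|)^{-r}\le C,\qquad\int|\hat\phi|\le Ck/M.$$
Fourier inversion and Parseval's identity give (b).

For (c) we first show that
$$|\hat{\mathbf m}(\omega)|\le Cn(1+n|\omega|)^{-s}.$$
This is clear for $|\omega|\le1/n$. Otherwise choose a positive integer $t\le C/|\omega|$ with $|1-\exp(\mathrm it\omega)|\ge1$. The difference of $\mathbf m$ of order $\ell+1$ and step $t$ has at most $Cn$ nonzero entries, each of size at most $C(t/n)^s$. Taking its transform gives the claim.

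Splitting the next integral at $|\omega|=|\omega'|/2$, we obtain
$$\int(1+M|\omega-\omega'|)^{-r}|\hat{\mathbf m}(\omega)|\,d\omega\le C\frac nM(n|\omega'|)^{-s}+C(M|\omega'|)^{-r}\le C(M|\omega'|)^{-s}.$$
Since $s>1$, the sum over the spaced sets is at most $C(k/M)^s$. This proves (c).

### D.2 The Linear Estimator

Suppose that $\ell+1\le\lceil nb\rceil\le M$ and $2qM\le i_0$. Then $T_b(y)$ uses only indices in $(i_0-2qM,i_0]$. By Lemma 6(a) it vanishes on $U$.

The least squares weights for the $q$th derivative are of size at most $Cb^{-q}/(nb)$, and they are exact on polynomials of degree $\ell$. Let $\xi$ have centered, uncorrelated coordinates, with variances at most $v$ on the indices used. Taylor's theorem and Lemma 6(b),(c) give
$$\big(\mathbf E|T_b(\mathbf m+\xi)-m^{(q)}(x_0)|^2\big)^{1/2}\le Cb^{-q}\Big\{b^s+(k/M)^s+\sqrt{v/(nb)}\Big\}.\tag{8}$$
Taking $\xi=e$, $M=\lfloor i_0/(2q)\rfloor$ and $b=\max\{k/n,n^{-1/(2s+1)}\}$ proves the upper bound in Theorem 3.

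### D.3 The Recursive Estimator

*An unbiased edge score.* Put $\tilde f(u)=f(a+u)$, with $\tilde f(0)=f(a+)$. The Volterra equation
$$\tilde f(0)H(t)+\int_0^t\tilde f'(t-u)H(u)\,du=1,\qquad0\le t\le a',$$
has a bounded kernel and hence a bounded solution. Integration gives $\int_0^tH(t-u)\tilde f(u)\,du=t$.

Set $H=0$ outside $[0,a']$ and $\psi_\epsilon(y)=\epsilon-H(a+\epsilon-y)$. Let $\epsilon_0=\min\{1,a'/2\}$. For $|d|\le\epsilon\le\epsilon_0$,
$$\mathbf E\psi_\epsilon(e_1+d)=d,\qquad|\psi_\epsilon|\le C,\qquad\mathbf{Var}\,\psi_\epsilon(e_1+d)\le C\,\mathbf P(e_1\le a+2\epsilon)\le C\epsilon.\tag{9}$$

*A predictor.* Put
$$K=\lceil\log_2n\rceil,\quad W=\lfloor i_0/(K+1)\rfloor,\quad M=\lfloor W/(2q)\rfloor,\quad B=\lceil n^{s/(s+1)}\rceil.$$
Then $M\asymp n/\log n$, so $B\le M$ and $C_0k\le M$ for large $n$.

Let $S$ be the filter that predicts the next value from a least squares polynomial of degree $\ell$ through the previous $B$ values. Then $\|S\|_\infty\le C/B$ and $\|S*\mathbf m-\mathbf m\|_\infty\le C(B/n)^s\le C/B$.

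Define $F=S+\phi-S*\phi$ and $\beta=k/M+1/B$. The filter $F$ is supported in $\{1,\dots,W\}$. By Lemma 6, $F*u=u$ for all $u\in U$, and
$$\|F\|_\infty+\|F\|_2^2+\|F*\mathbf m-\mathbf m\|_\infty\le C\beta.\tag{10}$$

*The recursion.* Assign index $i\le i_0$ to stage $t(i)=\min\{K,\lceil i/W\rceil-1\}$. For a large constant $C_1$, let
$$\epsilon_*=C_1\beta\log n,\qquad\epsilon_t=\max\{2^{-t}\epsilon_0,\epsilon_*\}\quad(t\ge1).$$
For large $n$ we have $\epsilon_*\le\epsilon_0$ and $\epsilon_K=\epsilon_*$. Put $\tilde Y_i=Y_i$ in stage $0$, and afterwards
$$\hat Y_i=(F*\tilde Y)_i,\qquad\tilde Y_i=\hat Y_i+\psi_{\epsilon_{t(i)}}(Y_i-\hat Y_i).$$
The estimator is $T_b(\tilde Y)$ with $b=b_n\log n$, truncated to $[-L,L]$. By induction, adding $u\in U$ to $Y$ adds $u$ to both $\hat Y$ and $\tilde Y$. The estimator is therefore a function of $Z$.

*Analysis.* Let $\tau$ be the first $i\in(W,i_0]$ with $|\hat Y_i-m(x_i)|>\epsilon_{t(i)}$, or $\infty$ if there is none. The event $\{i<\tau\}$ is determined by $e_1,\dots,e_{i-1}$. By (9),
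$$\xi_i=\{\tilde Y_i-m(x_i)\}\mathbf 1\{i<\tau\}$$
is a martingale difference sequence. For all integers $r\ge2$, its conditional absolute moment of order $r$ is at most $r!\,C^{r-1}\epsilon_{t(i)}$. In stage $0$ this follows from the exponential moment in (B).

Take $i$ in stage $t\ge1$. The sum $(F*\xi)_i$ involves only stages $t-1$ and $t$, and $\epsilon_{t-1}\le2\epsilon_t$. Bernstein's inequality for martingales and (10) show that, with probability at least $1-2n^{-2s-2}$,
$$|(F*\xi)_i|+\|F*\mathbf m-\mathbf m\|_\infty\le C\big(\sqrt{\beta\epsilon_t\log n}+\beta\log n\big)\le C\big(C_1^{-1/2}+C_1^{-1}\big)\epsilon_t.$$
Here $C$ does not depend on $C_1$, so we choose $C_1$ to make the right side at most $\epsilon_t$. On $\{\tau=i\}$ the left side exceeds $\epsilon_t$. Hence $\mathbf P(\tau\le i_0)\le2n^{-2s-1}$.

On $\{\tau>i_0\}$ we have $T_b(\tilde Y)=T_b(\mathbf m+\xi)$. This statistic uses only stage $K$, where the variances are at most
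$$v=C\epsilon_*\le C\big(k/n+n^{-s/(s+1)}\big)\log^2n\le Cnb_n^{2s+1}\log^2n.$$
Thus $v/(nb)\le Cb^{2s}$. Also $k/M\le Cb$, so (8) is at most $Cb^{s-q}$. After truncation, the exceptional event adds at most $Cn^{-s-1/2}\le Cb^{s-q}$. This proves the upper bound in Theorem 4.

## Appendix E. Proof Of Theorem 7

### E.1 Part (i)

Write $k$ for $k_1$, and put $K=k+1$, $a_j=w_j/j$ and $A(\omega)=\sum_ja_j\sin j\omega$. By (7), it suffices to find a zero of $A$ in $[1/k,C/k]$. If $k<2/\epsilon$, take $\omega=\pi$. Otherwise the assumption on $\varrho$ gives
$$\sum_ja_j^2\le\Big(1-\frac\epsilon2\Big)\frac4{kK^2},\qquad\text{hence}\qquad K\sum_ja_j\le2-\frac\epsilon2,$$
by the Cauchy–Schwarz inequality.

We use a quadrature argument of the kind that proves Fejér's bound for nonnegative trigonometric polynomials. The finite Fourier expansion of the sawtooth is
$$\sum_{l=1}^{K-1}\cot(\pi l/K)\sin(2\pi lj/K)=K-2j,\qquad1\le j\le k.$$
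Since $\sum_jja_j=1$, it yields
$$\sum_{1\le l<K/2}\cot(\pi l/K)\,A(2\pi l/K)=\frac12\Big(K\sum_ja_j-2\Big)\le-\frac\epsilon4.$$

Parseval's identity gives $\sum_lA(2\pi l/K)^2\le K\sum_ja_j^2\le8/K^2$. Since $\cot(\pi l/K)\le K/(\pi l)$, the terms with $l>l_0$ contribute less than $l_0^{-1/2}$ in absolute value. Take $l_0=\lceil16/\epsilon^2\rceil$. Then $A(2\pi l/K)<0$ for some $l\le l_0$.

On the other hand, $\sum_jj^3|a_j|\le2k^2$, so $A(\omega)\ge\omega-k^2\omega^3/3>0$ on $(0,1/k]$. Therefore $A$ has a zero in $[1/k,2\pi l_0/K]$.

### E.2 Part (ii)

*Bias and variance.* We have $\sum_jjc_j\ge k^2/2$ and $c_j\le1+\theta$. Thus $w_j^\theta/j\le2(1+\theta)/k^2$, which gives the bound on $\varrho$. One level has $\ell_1$ norm $O(n/k)$ and squared $\ell_2$ norm $O(n^2/k^3)$, so Young's inequality gives the variance of $Y_i^{(q)}$. The weights are positive, so $\mathbf EY_i^{(q)}$ is an average of $m^{(q)}$ over $|x-x_i|\le qk/n$. This gives the bias.

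*A strip without zeros.* Let $\Delta$ be the difference quotient of span $1$. The identity
$$\sum_{j<r}\sin j\omega+\tfrac12\sin r\omega=\cot(\omega/2)\sin^2(r\omega/2)$$
shows that one level equals $g*\Delta$, where
$$\hat g(\omega)=\frac{N(\omega)}{2\sin^2(\omega/2)\sum_jjc_j},\qquad N(\omega)=\sin^2\frac{k\omega}2+\frac\theta k\sum_{r=1}^k\sin^2\frac{r\omega}2.$$
This is a mixture of Fejér kernels, so $g$ is a probability vector supported in $|t|<k$. In particular, $\hat g(\omega)\ge\cos1$ for $|\omega|\le1/k$.

Next, $N(\omega)\ge c\theta$ for $1/k\le|\omega|\le\pi$. If $|\omega|\ge2\pi/k$, this follows from $|\sum_{r\le k}\cos r\omega|\le\pi/|\omega|\le k/2$. Otherwise, use $\sin^2(r\omega/2)\ge r^2\omega^2/\pi^2$ for $r\le\max\{1,\lfloor k/2\rfloor\}$.

In the strip $|\operatorname{Im}\zeta|\le1/k$, both $|\hat g'(\zeta)|$ and $|N'(\zeta)|$ are at most $2k$. The two lower bounds therefore persist, up to a factor $1/2$, for $|\operatorname{Im}\zeta|\le c/k$. Since $\sum_jjc_j\le k^2$, we get $|\hat g(\zeta)|\ge ck^{-2}$ in that strip. Shifting the contour shows that the filter $h$ with symbol $\hat g^{-q}$ satisfies
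$$|h_t|\le Ck^{2q}\exp(-c|t|/k).$$

*Recovering the data set of span $1$.* Let $M=\lfloor\eta n/2\rfloor$, so that $qk\le M/4$ for large $n$. Let $h^M$ be the truncation of $h$ to $|t|\le M$, and define $\kappa$ by $\hat\kappa=1-\widehat{h^M}\,\hat g^{\,q}$. Then $\kappa$ is supported in $M-qk<|t|\le M+qk$, and
$$\|\kappa\|_1\le Ck^{2q+1}\exp(-cM/k).$$

On the block $I=\{i:|i-i_0|\le M/4\}$ we can compute from $Z$ the sequence
$$h^M*Z=\Delta^q(Y-\kappa*Y).$$
For $i\in I$, the value $(\kappa*Y)_i$ involves only observations outside $I$. Under either (A) or (B), the density has finite total variation $V$. Conditioning on the observations outside $I$, we see that the laws of $(Y-\kappa*Y)_I$ and $Y_I$ are at total variation distance at most
$$\frac V2\sum_{i\in I}\mathbf E|(\kappa*Y)_i|\le Cn\|\kappa\|_1\le Cn^{2q+2}\exp(-cn^\eta),$$
uniformly over $\mathcal H$.

Thus $Z$ yields, within this distance, the data set of span $1$ on a block of length proportional to $n$ centered at $x_0$. For span $1$ all weights coincide with (1). Rescale the block to $[0,1]$ and apply the estimators of Appendix D with $k=1$, truncated so that the estimate of $m^{(q)}(x_0)$ lies in $[-L,L]$. The total variation error is smaller than any power of $n$, so their risk bounds carry over. The matching lower bounds are those of Appendix C for estimators based on $Y$.
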